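# A One-Layer Quaternion Neurodynamic Approach to Consensus and Distributed Convex Optimization at the Cheeger Rate, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Quaternion-valued neurodynamic approaches (QNAs) rest on the expectation that four real channels are better processed together than separately. This paper proves such an advantage for continuous-time networks with constant, passive coupling of bounded gain. On a connected graph with $N$ agents and vertex expansion $\Psi$, the best symmetric real weights can need time of order $\Psi^{-2}$ to reach average consensus. We show that every connected graph has symmetric quaternion weights, under the same gain bound, with consensus time $O(\min\{N,\Psi^{-1}\operatorname{polylog}N\})$. Thus the square in Cheeger's inequality is removed, up to logarithms, without memory, lifting or switching. The weights can be taken in a complex subfield. On a path they attain the optimal order $N$, whereas every passive bounded-gain coupling of an odd number $\kappa$ of channels needs time $\Omega(N^2/\kappa)$. Finally, for Lipschitz convex problems with inequality and affine equality constraints that admit an exact penalty, an adaptive one-layer QNA brings its time-averaged states to accuracy $\varepsilon$ within $O(\varepsilon^{-2})$ consensus times. The $O(N)$ weights are explicit, while the bound in terms of $\Psi$ is an existence result.

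**INDEX TERMS** Average consensus, Cheeger inequality, multi-agent system, quaternion distributed optimization problem (QDOP), quaternion-valued neurodynamic approach (QNA), treewidth.

## I. INTRODUCTION

Color pixels and attitudes are naturally stored as quaternions. This has led to neurodynamic approaches for convex problems with quaternion variables [1]–[3]. Li, Luan, Qin and Feng [1] studied the QDOP

$$\min\ g(p)\triangleq\sum_{i=1}^N g_i(p)\quad\text{s.t. } h_i(p)\le 0,\quad D_ip=d_i,\quad i=1,\dots,N, \tag{1}$$

where $p\in\mathbb H^n$ and only agent $i$ knows the convex functions $g_i,h_i$ and the data $D_i,d_i$. They proposed a QNA with adaptive penalties and motivated it by the ability of quaternions to retain the coupling between channels. However, their agents communicate through real weights, so the four channels cross the network independently. This leaves a basic question: *can a quaternion-valued network be provably faster than every network that transmits its channels separately?*

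For real weights, the limits are well understood. The best symmetric weights solve a semidefinite program [4], [5]. Their relaxation time $\tau_{\mathbb R}$ satisfies the Cheeger-type inequalities

$$\Psi^{-1}\lesssim\tau_{\mathbb R}\lesssim\Psi^{-2}\log N \tag{2}$$

of Roch [6] and Olesker-Taylor and Zanetti [7]. The square is necessary on paths, cycles and grids. In discrete time, Olshevsky and Tsitsiklis [8] showed that even smooth nonlinear updates of one real state per agent need $\Omega(N^2)$ steps on a path.

The standard remedies enlarge the state, by lifting [9], [10] or by momentum and dual variables [11], [12]. The asymmetric weights of [13] give up the uniform average. Complex and matrix weights appear in [14]–[16], but to our knowledge they have not been shown to remove the square in (2). The contributions of this paper are as follows.

- Every connected graph has constant symmetric quaternion weights with consensus time $O(\min\{N,\Psi^{-1}\operatorname{polylog}N\})$ (Theorem 7). They are passive, obey the same gain bound as the real weights in (2), and need no additional state.
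- Among passive couplings of bounded gain, this is optimal up to logarithms whenever $\tau_{\mathbb R}\gtrsim\Psi^{-2}$. On trees, coupling an odd number $\kappa$ of channels gains at most a factor $2\kappa$ over $\tau_{\mathbb R}$ (Theorem 14). On a path, one or three channels therefore need quadratic time, while four need only linear time.
- The speed-up carries over to (1) when the data are Lipschitz and an exact penalty exists (Theorem 16). The QNA is one-layer: each agent keeps only its estimate and one scalar penalty gain.

All results concern continuous time. On a chain, our mechanism is the familiar one of an inductor-capacitor ladder or a staggered Dirac operator [17]. The difficulty is to produce it on an arbitrary graph, using only the existing agents.

Section II collects the tools, and Section III defines the model. Section IV contains the main results, Section V gives examples, and Section VI concludes. The graph-theoretic construction is in the Appendix.

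## II. PRELIMINARIES

### A. NOTATIONS AND GRAPH THEORY

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected undirected graph with $N\ge2$ vertices. Norms are Euclidean, or the induced operator norm. For a function $\nu$ on vertices, $\nu(S)=\sum_{v\in S}\nu_v$. The *vertex expansion* is

$$\Psi=\min_{0<|S|\le N/2}\frac{|\partial S|}{|S|}\in(0,2],$$

where $\partial S$ is the set of vertices outside $S$ with a neighbor in $S$.

For a graph $F$, let $\operatorname{tw}(F)$ be its treewidth and $e_F(S)$ the number of its edges leaving $S$. We call $F$ *thin* if its maximum degree is at most three and no two vertices of degree three are adjacent.

A *separation* of $F$ is a pair $(P,Q)$ with $P\cup Q=V(F)$ and no edge between $P\setminus Q$ and $Q\setminus P$. Its *order* is $|P\cap Q|=|P|+|Q|-|V(F)|$. Two separations $(P,Q)$ and $(P',Q')$ can be *uncrossed* into the separations $(P\cap P',Q\cup Q')$ and $(P\cup P',Q\cap Q')$. This preserves the sum of the orders.

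A set $X$ is *well-linked* in $F$ if every separation satisfies $|P\cap Q|\ge\min\{|P\cap X|,|Q\cap X|\}$. By Menger's theorem, this agrees with the usual definition by disjoint paths.

### B. QUATERNION ALGEBRA ANALYSIS

We write $\mathcal R(q)$ for the real part of $q\in\mathbb H$ and identify $\mathbb C$ with $\mathbb R+\mathbb R\mathbf i$. The real inner product on $\mathbb H^n$ is $\mathcal R(p^{\mathrm H}q)$. Every $x\in\mathbb H^N$ is uniquely $x'+x''\mathbf j$ with $x',x''\in\mathbb C^N$, and $\|x\|^2=\|x'\|^2+\|x''\|^2$. A complex matrix acting from the left acts separately on $x'$ and $x''$.

For a convex $f:\mathbb H^n\to\mathbb R$, we use the subdifferential

$$\partial f(p)=\{\eta: f(q)\ge f(p)+\mathcal R(\eta^{\mathrm H}(q-p))\ \text{for all }q\}.$$

It can be strictly smaller than the product of the four partial subdifferentials in [1, Definition 6].

### C. NECESSARY DEFINITIONS AND LEMMAS

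*Lemma 1 ([18], [19]):* The largest size of a well-linked set in $F$ lies between $\operatorname{tw}(F)+1$ and $4(\operatorname{tw}(F)+1)$.

*Lemma 2 ([20, Theorem 1.1]):* There are absolute constants $c_1,c_2\ge1$ with the following property. Put $\Lambda=c_1\log^{c_2}(2N)$. Every graph $F$ on at most $N$ vertices has a subgraph $F'$ of maximum degree at most three with $\operatorname{tw}(F')+1\ge(\operatorname{tw}(F)+1)/\Lambda$.

Given supplies $s_v\ge0$ and a capacity $M$, a *routing into* $A\subseteq V(F)$ assigns nonnegative weights to paths that meet $A$ exactly in their last vertex. One-vertex paths are allowed. The total weight starting at $v$ must be at most $s_v$, and the total weight containing $v$ must be at most $M$. The *value* is the total weight, and the *load* of $a\in A$ is the weight ending at $a$.

*Lemma 3 (max-flow min-cut):* The maximum value of a routing into $A$ equals

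$$\min\{M|P\cap Q|+s(V(F)\setminus P):(P,Q)\text{ is a separation with }A\subseteq Q\}.$$

Every routing can be replaced by a maximum one without decreasing any load.

The second assertion holds because an augmenting path never decreases the flow on an arc into the sink.

*Lemma 4 ([21]):* Consider a directed graph with $k$ sinks and a positive demand at every other vertex. Suppose a flow sends all demands to the sinks, and each vertex handles at most $M$ units, including its own demand. Then each non-sink can choose one outgoing arc so that the chosen arcs lead to sinks and each sink collects at most $(1+\ln k)M$ units.

## III. PROBLEM DESCRIPTION

We first specify the networks to be compared.

*Definition 5:* A *$\kappa$-channel coupling* on $\mathcal G$ is a real matrix $L$ with $\kappa\times\kappa$ blocks $L_{ij}$, $i,j\in\mathcal V$, having the following properties.

1) *Locality and conservation:* $L_{ij}=0$ for distinct nonadjacent $i,j$, and $\sum_jL_{ij}=\sum_jL_{ji}=0$.
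2) *Bounded gain:* $\sum_{j\ne i}\|L_{ij}\|\le1$ and $\sum_{j\ne i}\|L_{ji}\|\le1$.
3) *Passivity:* $x^{\mathrm T}Lx\ge0$ for all $x$.

Its *consensus time* $\tau(L)$ is the least $t$ such that $\|e^{-tL}x\|\le e^{-1}\|x\|$ whenever $\sum_ix_i=0$. It is $\infty$ if there is no such $t$.

The gain bound fixes the unit of time. Passivity makes $e^{-tL}$ a contraction, so for zero-sum $x$ and any finite $\tau\ge\tau(L)$,

$$\|e^{-tL}x\|\le e^{-\lfloor t/\tau\rfloor}\|x\|. \tag{3}$$

Edge weights $w_{ij}=w_{ji}\in\mathbb H$ are called *admissible* if $\mathcal R(w_{ij})\ge0$ and $\sum_j|w_{ij}|\le1$. They define the four-channel coupling

$$(L_wx)_i=\sum_jw_{ij}(x_i-x_j).$$

For real admissible weights, $\tau(L_w)=1/\lambda_2(L_w)$, where $\lambda_2$ is the second smallest eigenvalue of the weighted Laplacian. The minimum over such weights is $\tau_{\mathbb R}$.

For the QDOP (1), put

$$U_i(p)=\sum_k\max\{0,h_{ik}(p)\}+\|D_ip-d_i\|_1,\qquad U=\sum_iU_i.$$

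The following assumption is used only in Section IV-C.

*Assumption 6:* The functions $g_i$ and $U_i$ are convex and $\ell$-Lipschitz. Problem (1) has an optimal solution $p^*$ with value $g^*$. There is $a_0\ge0$ such that $g(p)+a_0U(p)\ge g^*$ for all $p$.

The last condition holds whenever Lagrange multipliers exist, in particular under Slater's condition. The agents need not know $\ell$ or $a_0$.

## IV. MAIN RESULTS

### A. FAST QUATERNION WEIGHTS

*Theorem 7:* There are absolute constants $C$ and $c$ such that every connected graph has admissible weights $w_{ij}\in\mathbb C\subset\mathbb H$ with

$$\tau(L_w)\le C\min\Big\{N,\ \frac{\log^c(2N)}{\Psi}\Big\}.$$

The weights are supported on the following structure.

*Definition 8:* An *$M$-skeleton* of $\mathcal G$ consists of a connected thin subgraph $K$, called the *core*, and vertex-disjoint trees $T_a\subseteq\mathcal G$ rooted at the vertices $a\in V(K)$. The trees cover $\mathcal V$. Their sizes $\nu_a=|V(T_a)|$ satisfy $\nu_a\le M$ and

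$$\min\{\nu(S),\nu(V(K)\setminus S)\}\le M\,e_K(S)\qquad\text{for all }S\subseteq V(K). \tag{4}$$

*Proposition 9:* For some absolute constant $c$, every connected graph has an $M$-skeleton with $M=O(\Psi^{-1}\log^c(2N))$.

*Proposition 10:* If $\mathcal G$ has an $M$-skeleton, then it has admissible complex weights with $\tau(L_w)\le2\cdot10^4M$.

A spanning tree with a one-vertex core is an $N$-skeleton. Hence Theorem 7 follows from these two propositions. Proposition 9 is proved in the Appendix. We now construct the weights for Proposition 10, without optimizing constants.

*Heavy paths.* We use the decomposition of [22]. Let $n_v$ be the number of descendants of $v$ in its tree, including $v$. Each non-leaf selects one child with the largest $n$. The edge to this child is *heavy*, and the other tree edges are *light*. The heavy edges form disjoint downward paths covering $\mathcal V$, some of which may be single vertices.

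The *size* of a heavy path is the value of $n$ at its top vertex. Let $\hat n_v$ be the size of the heavy path containing $v$. Let $B_v$ consist of $v$ and all descendants of its light children. Along one heavy path, the numbers $|B_v|$ sum to the size of the path. Crossing a light edge at least halves the size. Therefore,

$$\text{the heavy paths met between a root and any vertex have total size at most }2M. \tag{5}$$

*Resonators.* Let $J$ be the set of vertices of degree three in $K$. If there are none, let $J$ consist of one arbitrary core vertex. We designate two kinds of *resonators* $m$. Each has a cell $C_m$, a number $\theta_m$ and an edge set $E_m$.

- If $m$ is not the top of its heavy path, put $C_m=B_m$ and $\theta_m=\hat n_m$. Let $E_m$ be the heavy edges at $m$.
- If $m\in V(K)\setminus J$, put $C_m=V(T_m)$ and $\theta_m=M$. Let $E_m$ be the core edges at $m$.

Core vertices are tops of heavy paths, so the two kinds are disjoint. In both cases, $E_m$ has one or two elements and is exactly the set of skeleton edges leaving $C_m$. Put $\rho_m=|C_m|/\theta_m\in(0,1]$.

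A vertex $v$ lies in $B_m$ for exactly one $m$ on each heavy path in (5), and for no other $m$. Hence

$$\sum_{m:\,v\in C_m}\theta_m\le3M\qquad\text{for every }v\in\mathcal V. \tag{6}$$

*Weights.* Every heavy edge and, by thinness, every core edge $e$ belongs to $k_e\in\{1,2\}$ of the sets $E_m$. Choose signs $\sigma_e=\pm1$ so that two edges in the same $E_m$ have opposite signs. This is possible because the constraints link the edges into chains. A closed chain would be a cycle of degree-two core vertices outside $J$. It would be all of $K$, contradicting $J\ne\emptyset$.

Define impedances by

$$z_e=r_e+\mathbf i\,k_e\sigma_e,\qquad r_e=\sum_{m:\,e\in E_m}\rho_m \tag{7}$$

on heavy and core edges. On a light edge from $v$ to its child $v'$, put $z_e=r_e=|B_v|/n_{v'}$.

Let $L$ be the complex Laplacian with weights $1/z_e$ on the skeleton and zero elsewhere. Always $|z_e|\ge1$, and the light edges from a vertex to its children have total weight at most one. Each vertex has at most four other skeleton edges. Hence $w_e=1/(5z_e)$ is admissible, and $L_w=L/5$.

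For $x,y\in\mathbb C^N$ and a skeleton edge $e=ij$, define the current $f_{i,e}=(x_i-x_j)/z_e=-f_{j,e}$. Write $|f_e|$ for its modulus, and put

$$\Delta(x)=\mathcal R(x^{\mathrm H}Lx)=\sum_er_e|f_e|^2,\qquad \mathcal D(y)=\sum_{e=ij}\frac{|y_i-y_j|^2}{r_e}.$$

Thus $\mathcal D$ is the energy of a real network with conductances $1/r_e$, which may be far above the gain bound. The next two lemmas show that this network is fast and that $L$ imitates it.

*Lemma 11:* Every $y\in\mathbb C^N$ satisfies $\min_{\zeta\in\mathbb C}\|y-\zeta\mathbf 1\|^2\le50M\,\mathcal D(y)$.

*Proof:* It suffices to treat real $y$. Split $\mathcal D=\mathcal D_T+\mathcal D_K$ into the contributions of tree edges and core edges.

For a tree edge $e$, let $n_e$ be the value of $n$ at its lower end. On a heavy path of size $\hat n$, the products $r_en_e$ sum to at most $2\hat n$. A light edge leaving that path downward has $r_en_e\le\hat n$. By (5), the path $\pi(v)$ from the root $a$ to $v\in T_a$ satisfies $\sum_{e\in\pi(v)}r_en_e\le6M$. The Cauchy–Schwarz inequality gives

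$$(y_v-y_a)^2\le6M\sum_{e=ij\in\pi(v)}\frac{(y_i-y_j)^2}{r_en_e}.$$

Each edge $e$ lies on $n_e$ such paths, so

$$\sum_a\sum_{v\in T_a}(y_v-y_a)^2\le6M\,\mathcal D_T(y). \tag{8}$$

On the core, let $\zeta$ be a $\nu$-weighted median of $y$. Let $\phi$ be the positive or the negative part of $y-\zeta$, and put $I=\sum_a\nu_a\phi_a^2$. Applying (4) to the level sets of $\phi^2$ gives

$$I\le M\sum_{ab\in E(K)}|\phi_a^2-\phi_b^2|\le M\,\mathcal D_K(\phi)^{1/2}\Big(\sum_{ab\in E(K)}r_{ab}(\phi_a+\phi_b)^2\Big)^{1/2}.$$

We have $r_{ab}\le(\nu_a+\nu_b)/M\le2$ and

$$(\phi_a+\phi_b)^2\le8\min\{\phi_a,\phi_b\}^2+2(\phi_a-\phi_b)^2.$$

Since degrees in $K$ are at most three, the last sum is at most $24I/M+8\mathcal D_K(\phi)$. Therefore $I^2\le24M\mathcal D_K(\phi)I+8M^2\mathcal D_K(\phi)^2$, which implies $I\le25M\mathcal D_K(\phi)$.

Adding the positive and negative parts gives $\sum_a\nu_a(y_a-\zeta)^2\le25M\mathcal D_K(y)$. Together with (8) and $(y_v-\zeta)^2\le2(y_v-y_a)^2+2(y_a-\zeta)^2$, this proves the lemma. ∎

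*Lemma 12:* For every $x\in\mathbb C^N$ there is $y\in\mathbb C^N$ with

$$\|x-y\|^2\le3M\Delta(x),\qquad \mathcal D(y)\le2\Delta(x)+12M\|Lx\|^2.$$

*Proof:* For each resonator choose $e_m\in E_m$, and put

$$\delta_m=\mathbf i\,\sigma_{e_m}f_{m,e_m},\qquad y=x-\sum_m\delta_m\mathbf 1_{C_m}.$$

By the Cauchy–Schwarz inequality, (6) and (7),

$$\|x-y\|^2\le3M\sum_v\sum_{m:\,v\in C_m}\frac{|\delta_m|^2}{\theta_m}=3M\sum_m\rho_m|f_{e_m}|^2\le3M\Delta(x).$$

The net current out of a cell is

$$\Sigma_m\triangleq\sum_{v\in C_m}(Lx)_v=\sum_{e\in E_m}f_{m,e}.$$

For $e\in E_m$, put $\eta_{m,e}=\mathbf i\sigma_ef_{m,e}-\delta_m$. This is zero if $e=e_m$. Otherwise it equals $\mathbf i\sigma_e\Sigma_m$, because the two signs are opposite. Set $\eta_{i,e}=0$ when $i$ is not a resonator with $e\in E_i$.

The function $\mathbf 1_{C_m}$ changes across a skeleton edge exactly when that edge is in $E_m$. Hence every skeleton edge $e=ij$ satisfies

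$$y_i-y_j=r_ef_{i,e}+\eta_{i,e}-\eta_{j,e}.$$

Using (7) and the Cauchy–Schwarz inequality, we obtain

$$\frac{|y_i-y_j|^2}{r_e}\le2r_e|f_e|^2+2\sum_{m:\,e\in E_m}\frac{|\Sigma_m|^2}{\rho_m}.$$

Finally, $|\Sigma_m|^2/\rho_m\le\theta_m\sum_{v\in C_m}|(Lx)_v|^2$. Summing over $e$, and using $|E_m|\le2$ and (6), proves the second inequality. ∎

*Proof of Proposition 10:* We first show that, for all $\omega\in\mathbb R$ and all zero-sum $x\in\mathbb C^N$,

$$\|(L-\mathbf i\omega)x\|\ge\frac{\|x\|}{400M}. \tag{9}$$

Suppose that $\|x\|=1$ and $\gamma=\|(L-\mathbf i\omega)x\|<1/(400M)$. Then $\Delta(x)\le\gamma$ and $|\omega|\le|x^{\mathrm H}Lx|+\gamma$. Take $y$ from Lemma 12. Since $y^{\mathrm H}Lx=\sum_{e=ij}\overline{(y_i-y_j)}f_{i,e}$,

$$|x^{\mathrm H}Lx|\le\|x-y\|\,\|Lx\|+\sqrt{\mathcal D(y)\Delta(x)}\le2\gamma+6\sqrt{M\gamma}\,\|Lx\|.$$

Therefore $\|Lx\|\le|\omega|+\gamma\le4\gamma+0.3\|Lx\|$, so $\|Lx\|\le6\gamma$. Lemmas 11 and 12 now give

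$$1=\min_\zeta\|x-\zeta\mathbf 1\|^2\le2\|x-y\|^2+100M\mathcal D(y)\le206M\gamma+43200(M\gamma)^2<1.$$

This contradiction proves (9).

We pass from (9) to decay by a cutoff argument; see [23] for a sharper general estimate. Let $x(t)=e^{-tL}x(0)$ be zero-sum. Put $\xi(t)=\sin(\pi t/T)x(t)$ on $[0,T]$, and $\xi=0$ elsewhere. Then $\dot\xi+L\xi=(\pi/T)\cos(\pi t/T)x(t)$ on $[0,T]$. Plancherel's theorem and (9) give

$$\|\xi\|_{L^2}\le400M\|\dot\xi+L\xi\|_{L^2}.$$

Since $\|x(t)\|$ is nonincreasing, it follows that $\|x(T)\|\le(400\pi M/T)\|x(0)\|$. Take $T=400e\pi M$ and recall that $L_w=L/5$. By Section II-B, the same estimate holds for quaternion states. Thus $\tau(L_w)\le2000e\pi M<2\cdot10^4M$. ∎

*Remark 13:* The $O(N)$ weights are computed from a spanning tree and its subtree sizes. We do not claim an efficient construction for Proposition 9. Noncommutativity is not used: the proof needs only a square root of $-1$ acting on the channels. Theorem 7 therefore holds for every even number of channels.

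### B. OPTIMALITY AND THE ROLE OF PARITY

For a coupling $L$, let $\varsigma(L)$ be the minimum of $\|Lx\|$ over zero-sum unit vectors. A minimizer satisfies

$$\|e^{-tL}x-x\|\le t\,\varsigma(L). \tag{10}$$

Consequently, $\tau(L)\ge1/(2\varsigma(L))$.

*Theorem 14:* Let $L$ be a $\kappa$-channel coupling on $\mathcal G$ in the sense of Definition 5.

1) Always $\varsigma(L)\le\sqrt{2/\tau_{\mathbb R}}$, so $\tau(L)\ge\sqrt{\tau_{\mathbb R}/8}$.
2) If $\mathcal G$ is a tree and $\kappa$ is odd, then $\varsigma(L)\le\kappa/\tau_{\mathbb R}$, so $\tau(L)\ge\tau_{\mathbb R}/(2\kappa)$.
3) If $\mathcal G$ is formed by joining the roots of two complete binary trees of the same positive depth, then $\tau(L)\ge(N-2)/16$.

*Proof:* The real weights $\bar w_{ij}=(\|L_{ij}\|+\|L_{ji}\|)/2$ are admissible. Let $\phi$ be a zero-sum unit eigenvector of $L_{\bar w}$ for its second eigenvalue $\lambda_2\le1/\tau_{\mathbb R}$.

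1) For a unit vector $q\in\mathbb R^\kappa$, the $i$th block of $L(\phi\otimes q)$ is $\sum_{j\ne i}(\phi_j-\phi_i)L_{ij}q$. The gain bound and the Cauchy–Schwarz inequality give

$$\|L(\phi\otimes q)\|^2\le\sum_i\sum_{j\ne i}\|L_{ij}\|(\phi_i-\phi_j)^2=2\lambda_2.$$

2) For an edge $e=ij$, let $S_e$ be the component of $\mathcal G-e$ containing $i$. Summing the block rows in $S_e$, and then the block columns, shows that $L_{ij}=L_{ji}\triangleq-W_e$. If some $W_e$ is singular, then $\varsigma(L)=0$.

Otherwise $L$ is invertible on zero-sum vectors. For zero-sum $\chi,\psi\in\mathbb R^N$, the equation $Lx=\chi\otimes q$ is equivalent to $W_e(x_i-x_j)=\chi(S_e)q$ for all $e$. Hence

$$(\psi\otimes q')^{\mathrm T}L^{-1}(\chi\otimes q)=\sum_e\psi(S_e)\chi(S_e)\,q'^{\mathrm T}W_e^{-1}q. \tag{11}$$

Passivity applied to $\mathbf 1_{S_e}\otimes q$ gives $q^{\mathrm T}W_eq\ge0$. Thus all eigenvalues of $W_e$ and of $W_e^{-1}$ have nonnegative real part. Since $\kappa$ is odd, $W_e$ has a real eigenvalue, which lies in $(0,\|W_e\|]$. Therefore $\operatorname{tr}W_e^{-1}\ge1/\bar w_e$.

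Take $\chi=\psi=\phi$ in (11), and sum over $q=q'$ in an orthonormal basis. Using (11) also for $L_{\bar w}$, we obtain

$$\frac{\kappa}{\varsigma(L)}\ge\sum_e\frac{\phi(S_e)^2}{\bar w_e}=\frac1{\lambda_2}\ge\tau_{\mathbb R}.$$

3) Formula (11) does not depend on parity, and the case of a singular $W_e$ is again trivial. Let $S_1,S_2$ be the branches below one root and $S_3,S_4$ those below the other. Each has $k=(N-2)/4$ vertices. Take $\chi=\mathbf 1_{S_1}-\mathbf 1_{S_3}$ and $\psi=\mathbf 1_{S_2}-\mathbf 1_{S_4}$. Only the central edge contributes to (11), with coefficient $k^2$. Since $\|W_e^{-1}\|\ge1$ and $\|\chi\|\|\psi\|=2k$, we obtain $1/\varsigma(L)\ge k/2$. ∎

Part 1 shows that Theorem 7 is optimal up to logarithms whenever $\tau_{\mathbb R}\gtrsim\Psi^{-2}$. The trees in part 3 have $\tau_{\mathbb R}=\Theta(N)=\Theta(\Psi^{-1})$. Thus $\Psi^{-1}$ cannot be replaced by $\sqrt{\tau_{\mathbb R}}$ in Theorem 7.

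*Corollary 15:* On a path with $N$ agents, the best quaternion weights have consensus time $\Theta(N)$, and no coupling has consensus time below $N/9$. Every one-channel coupling needs at least $N^2/20$. Every three-channel coupling needs at least $N^2/60$.

*Proof:* Real admissible weights are at most one. Hence $\lambda_2\le2-2\cos(\pi/N)$ and $\tau_{\mathbb R}\ge N^2/\pi^2$. Apply Theorems 7 and 14. ∎

### C. A ONE-LAYER QNA FOR THE QDOP

Take admissible weights and a finite number $\tau\ge\tau(L_w)$. Let $\beta$ be a continuous, positive, nonincreasing function with $\beta(0)\le1$, and put $\alpha(t)=\beta(t/\tau)/\tau$. Agent $i$ runs

$$\begin{cases}\dot p_i\in-\sum_jw_{ij}(p_i-p_j)-\alpha(t)\big(\partial g_i(p_i)+u_i\,\partial U_i(p_i)\big),\\ \dot u_i=\alpha(t)U_i(p_i),\qquad u_i(0)=0.\end{cases} \tag{12}$$

The penalty law follows [1], [24], and the decreasing gain follows the distributed subgradient method [25]. The right-hand side is upper semicontinuous, with nonempty compact convex values and linear growth. Solutions therefore exist for all $t\ge0$.

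Write $\boldsymbol p=\operatorname{col}(p_1,\dots,p_N)$, $\bar p=\frac1N\sum_ip_i$ and $\boldsymbol p^\perp=\boldsymbol p-\mathbf 1\otimes\bar p$. Put $R^2=\frac1N\sum_i\|p_i(0)-p^*\|^2$.

*Theorem 16:* Under Assumption 6, every solution of (12) has the following properties.

1) Suppose $s>0$ and $\int_0^s\beta^2\le1$. Let $\hat p_i$ be the $\alpha$-weighted average of $p_i$ over $[0,s\tau]$. Then

$$\frac1{N^2}\sum_i\big(|g(\hat p_i)-g^*|+U(\hat p_i)\big)+\frac{\|\hat{\boldsymbol p}^\perp\|}{\sqrt N}\le\frac{C_0}{\int_0^s\beta}, \tag{13}$$

where $C_0$ depends only on $\ell$, $a_0$ and $R$.

2) If $\int_0^\infty\beta^2\le1$ and $\int_0^\infty\beta=\infty$, then the gains $u_i$ are bounded, and all $p_i(t)$ converge to the same optimal solution of (1).

In particular, take the weights of Theorem 7, let $\tau$ be the bound stated there, and let $\beta\equiv s^{-1/2}$ with $s=\max\{1,C_0^2/\varepsilon^2\}$. Then the left side of (13) is at most $\varepsilon$ at time

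$$s\tau=O\big(\min\{N,\Psi^{-1}\log^c(2N)\}\,\varepsilon^{-2}\big),\qquad 0<\varepsilon\le1.$$

*Proof:* Put $a_1=a_0+1$, $\ell_1=\ell(1+a_1)$ and $\Phi=g+a_1U-g^*$. By Assumption 6,

$$0\le U\le\Phi,\qquad -a_0U\le g-g^*\le\Phi. \tag{14}$$

Consider

$$V=\tfrac12\|\boldsymbol p-\mathbf 1\otimes p^*\|^2+\tfrac12\|u-a_1\mathbf 1\|^2.$$

Passivity, the subgradient inequality and $u_i\ge0$ give, almost everywhere,

$$\dot V\le-\alpha\Big(\sum_i\big(g_i(p_i)+a_1U_i(p_i)\big)-g^*\Big)\le-\alpha\Phi(\bar p)+\alpha\ell_1\sqrt N\|\boldsymbol p^\perp\|. \tag{15}$$

Let $V^*$ be the maximum of $V$ on $[0,s\tau]$. On this interval, the vector multiplying $\alpha$ in the equation for $\boldsymbol p$ has norm at most

$$G\triangleq\ell_1\sqrt N+\ell\sqrt{2V^*}.$$

The kernel in (3) has integral at most $2\tau$. Variation of constants and the monotonicity of $\alpha$ yield

$$\int_0^{s\tau}\alpha\|\boldsymbol p^\perp\|\,dt\le2\tau\alpha(0)\sqrt NR+2\tau G\int_0^{s\tau}\alpha^2dt\le2\sqrt NR+2G. \tag{16}$$

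Integrating (15) gives

$$\frac{V^*}N\le\frac{R^2+a_1^2}2+2\ell_1\Big(R+\ell_1+\ell\sqrt{2V^*/N}\Big).$$

Hence $V^*/N$ is bounded in terms of $\ell$, $a_0$ and $R$. With constants depending only on these quantities, (15) and (16) now give

$$\int_0^{s\tau}\alpha\|\boldsymbol p^\perp\|\,dt=O(\sqrt N),\qquad \int_0^{s\tau}\alpha\,\Phi(\bar p)\,dt=O(N).$$

Note that $\int_0^{s\tau}\alpha=\int_0^s\beta$ and that $\Phi$ is convex and $N\ell_1$-Lipschitz. Jensen's inequality and (14) prove (13).

In part 2, these bounds hold for every $s$. The state is therefore bounded, and the nondecreasing gains converge. Since $\alpha\to0$, (3) gives $\boldsymbol p^\perp\to0$. By (15) and (16), $V$ converges, so $\|\boldsymbol p-\mathbf 1\otimes p^*\|$ converges for every optimal $p^*$. Since $\int\alpha=\infty$, some cluster point of $\bar p$ has $\Phi=0$. It is optimal by (14). Taking this point as $p^*$ proves convergence. ∎

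*Remark 17:* The speed-up is due to the coupling. Suppose it is replaced, on a path, by any one-channel or three-channel coupling. Already for $g_i=U_i=0$, (10) and Theorem 14 give an initial state for which every weighted time average retains at least half of the disagreement until time $N^2/60$.

Unlike the QNA of [1], system (12) has no auxiliary quaternion vector, but its weights and $\tau$ depend on the topology. Methods with additional states achieve a better dependence on $\varepsilon$ [12], and we do not claim to improve on them.

## V. EXAMPLES

*Example 18:* On a cycle of even length $N\ge4$, put $\vartheta=2\pi/N$. Assign the weights

$$\tfrac12(\sin\vartheta+\mathbf i\cos\vartheta),\qquad \tfrac12(\sin\vartheta-\mathbf i\cos\vartheta)$$

alternately to the edges. A Fourier transform over pairs of agents gives the eigenvalues

$$\sin\vartheta\pm\sqrt{\sin^2\vartheta-\sin^2k\vartheta},\qquad 0\le k<N/2.$$

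Every nonzero eigenvalue has real part at least $\sin\vartheta$. The best symmetric real weights all equal $1/2$ and give the decay rate $1-\cos\vartheta$. The ratio of the asymptotic rates is $\cot(\pi/N)$, about 318 for $N=1000$. The two networks have the same states and the same weight moduli.

*Example 19:* Consider the sparse representation of a color image, as in [1], by cameras arranged in a chain. Camera $i$ holds a pure quaternion observation $b_i$ and a dictionary $A_i$. The cameras minimize $\sum_i\|p\|_1$ subject to $\|A_ip-b_i\|\le\epsilon_i$ for all $i$. Under strict feasibility, Assumption 6 holds. For fixed $\ell$, $a_0$ and $R$, Theorem 16 gives accuracy $\varepsilon$ in time $O(N/\varepsilon^2)$.

Merely averaging one color pixel over the chain takes time $\Omega(N^2)$ with any three-channel coupling, however it mixes red, green and blue. Embedded in $\mathbb H$, the same pixel is averaged in time $O(N)$. Here the real part, which is zero initially and in the limit, serves as the fourth channel.

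## VI. CONCLUSION

For passive continuous-time networks of bounded gain, quaternion weights remove the square from Cheeger's inequality, up to logarithmic factors, without enlarging the state. The advantage extends to Lipschitz convex QDOPs with an exact penalty. On paths the speed-up is quadratic, and it is unavailable to networks with one or three channels.

It remains open whether the logarithmic factors are necessary and whether the general weights can be found efficiently. It is also open whether the same rate holds for a fixed nearest-neighbor iteration in discrete time, which does not follow from our estimates.

## APPENDIX

We prove Proposition 9 in five steps. Let $\Lambda$ be as in Lemma 2, and put

$$m_0=1+1/\Psi,\qquad M_0=1536\,m_0\Lambda^5.$$

If $M_0\ge N$, a spanning tree is the required skeleton. We therefore assume $M_0<N$.

If $(P,Q)$ is a separation of $\mathcal G$ with $|Q|\le|P|$, then $|Q\setminus P|\le N/2$ and $\partial(Q\setminus P)\subseteq P\cap Q$. Hence

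$$|Q|\le m_0|P\cap Q|. \tag{17}$$

### A. A LARGE SET OF TERMINALS

The first lemma is a standard uncrossing argument from the theory of tangles [26].

*Lemma 20:* There is $Z\subseteq\mathcal V$ with $|Z|>N/(4m_0)$ such that every separation of $\mathcal G$ with $|Q|\le|P|$ satisfies $|Q\cap Z|\le|P\cap Q|$. In particular, $Z$ is well-linked.

*Proof:* Take $Z$ maximal with the separation property, and suppose $|Z|\le N/(4m_0)$. Call $(P,Q)$ *tight* if $|Q|\le|P|$ and $|Q\cap Z|=|P\cap Q|$. By (17), tightness implies $|Q|\le N/4$.

Every vertex $v$ lies in the second side of a tight separation. For $v\in Z$, take $(\mathcal V,\{v\})$. For $v\notin Z$, this follows from maximality.

Uncross two tight separations. Both resulting second sides have size at most $N/2$, so the separation property applies to them. Uncrossing preserves the sum of the orders and the total count of terminals on the second sides. Both new separations are therefore tight. By repetition, $\mathcal V$ is the second side of a tight separation, which is impossible. ∎

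### B. A THIN SUBGRAPH OF LARGE TREEWIDTH

The next proof uses Korhonen's device of contracting, sparsifying and uncontracting [27].

*Lemma 21:* Every graph $F$ on at most $N$ vertices has a thin subgraph $H$ with

$$\operatorname{tw}(H)+1\ge\frac{\operatorname{tw}(F)+1}{16\Lambda^5}.$$

*Proof:* Apply Lemma 2 to obtain $H_0$. By Vizing's theorem, its edges can be partitioned into four matchings.

For $j=1,\dots,4$, contract those edges of the $j$th matching that remain in $H_{j-1}$. This divides $\operatorname{tw}+1$ by at most two. Apply Lemma 2 to the resulting simple graph. Let $H_j\subseteq H_{j-1}$ have the same vertex set as $H_{j-1}$ and retain the contracted edges, together with one preimage of each edge of the sparsifier.

The sparsifier is a minor of $H_j$, so this step loses a factor of at most $2\Lambda$. The two ends of each contracted edge have degree sum at most five in $H_j$. Later steps only delete edges. Thus $H=H_4$ is thin. ∎

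### C. LOCATING THE THIN SUBGRAPH

A subgraph of large treewidth might lie behind a small separator. We prevent this by first passing to a minimal graph.

*Lemma 22:* There are a thin subgraph $H\subseteq\mathcal G$ and a set $X$, well-linked in $H$, with $|X|\ge6N/M_0$ and the following property. Every separation $(P,Q)$ of $\mathcal G$ with $|Q\cap X|\ge|X|/3$ satisfies

$$|P|\le M_0|P\cap Q|. \tag{18}$$

*Proof:* Let $\mathcal G_1$ be an edge-minimal spanning subgraph in which $Z$ is well-linked. Lemmas 1 and 21 give a thin subgraph $H\subseteq\mathcal G_1$ and a set $X$, well-linked in $H$, with

$$|X|\ge\frac{|Z|}{64\Lambda^5}\ge\frac{6N}{M_0}>6.$$

The set $X$ is also well-linked in $\mathcal G_1$.

We claim that every separation $(P,Q)$ of $\mathcal G_1$ with $Z\subseteq P$ and $|Q\cap X|\ge|X|/3$ has order at least $|X|/3$. Otherwise, choose such a separation of minimum order $k<|X|/3$ and, subject to this, with $P$ maximal. Well-linkedness gives $|P\cap X|\le k$, so $|Q\cap X|>2|X|/3$.

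Choose $v\in X\setminus P$. Since $X$ is well-linked and $|X|>1$, there is an edge $vv'$ in $\mathcal G_1$. Both of its ends lie in $Q$. By minimality of $\mathcal G_1$, the graph $\mathcal G_1-vv'$ has a separation $(A,B)$ with

$$|A\cap B|<\min\{|A\cap Z|,|B\cap Z|\}.$$

This is not a separation of $\mathcal G_1$, so one end of $vv'$ is in $A\setminus B$ and the other is in $B\setminus A$. By symmetry, assume $|B\cap Q\cap X|\ge|X|/3$.

The pair $(A\cap P,B\cup Q)$ is a separation of $\mathcal G_1$, because $v,v'\in Q$. Its sides contain $A\cap Z$ and $B\cap Z$, respectively, so its order exceeds $|A\cap B|$. By uncrossing, the separation $(A\cup P,B\cap Q)$ of $\mathcal G_1-vv'$ has order at most $k-1$.

Add $v$ and $v'$ to its first side. This raises the order by at most one and produces a separation of $\mathcal G_1$. Its first side strictly contains $P$, and its second side contains at least $|X|/3$ vertices of $X$. This contradicts the choice of $(P,Q)$ and proves the claim.

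Now let $(P,Q)$ be as in the lemma. If $|P|\le|Q|$, then (17) gives (18). Otherwise, by Lemma 20, $(P\cup Z,Q)$ is a separation of $\mathcal G_1$ of order at most $2|P\cap Q|$. The claim gives $|P\cap Q|\ge|X|/6\ge N/M_0$, and (18) follows again. ∎

### D. A CORE THAT RECEIVES ALL AGENTS

The next argument is a flow version of the extremal-separation method of Diestel, Gorbunov, Jensen and Thomassen [28]. All routings have capacity $M_0$.

*Lemma 23:* There are $A\subseteq V(H)$ and a routing in $\mathcal G$ into $A$, with unit supplies and value $N$, such that $K=H[A]$ is connected and the loads $\mu$ satisfy

$$\min\{\mu(S),\mu(A\setminus S)\}\le M_0\,e_K(S)\qquad\text{for all }S\subseteq A. \tag{19}$$

*Proof:* By (18) and Lemma 3, every $A$ with $|A\cap X|\ge|X|/3$ admits a routing of value $N$ from unit supplies.

Let $\operatorname{bd}A$ be the set of vertices of $A$ with an $H$-neighbor outside $A$. Call $A\subseteq V(H)$ *anchored* if $|A\cap X|\ge|X|/3$ and some routing of value $N$ has load $M_0$ at every vertex of $\operatorname{bd}A$. The set $V(H)$ is anchored.

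Choose a minimal anchored set $A$ and a corresponding routing. Its loads satisfy $1\le\mu_a\le M_0$ and $\mu(A)=N$. Hence $|\operatorname{bd}A|\le N/M_0\le|X|/6$. Apply well-linkedness to the separation $((V(H)\setminus A)\cup\operatorname{bd}A,\,A)$ of $H$. It gives $|A\cap X|\ge5|X|/6$.

We show that every separation $(P,Q)$ of $K$ satisfies

$$\min\{\mu(P),\mu(Q)\}\le M_0|P\cap Q|. \tag{20}$$

Suppose not. By symmetry, assume $|Q\cap X|\ge|X|/3$. Take a maximum routing in $K$ into $Q$ with supplies $\mu$. Its value is at most $M_0|P\cap Q|+\mu(A\setminus P)<N$.

Let $(P',A')$ be a minimizing separation in Lemma 3, so that $Q\subseteq A'$. Then $\mu(P')>M_0|P'\cap A'|$. Since all $\mu_a\le M_0$, this implies $A'\ne A$. Equality in Lemma 3 forces the paths starting in $P'$ to have total weight $M_0|P'\cap A'|$. Keep these paths, and stop each at its first vertex in $A'$. They stay in $P'$ and give load $M_0$ to every vertex of $P'\cap A'$.

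Prefix these paths by paths of the original routing, splitting weights as needed. Also keep the original paths that end in $A'\setminus P'$, and discard all other weight. The result is a routing in $\mathcal G$ into $A'$. Indeed, the original paths meet $A$ only at their ends. Vertices outside $A$ carry no more than before, vertices of $P'$ carry only the weight of the new paths, and vertices of $A'\setminus P'$ keep their loads.

Every vertex of $\operatorname{bd}A'$ lies in $P'\cap A'$ or in $(\operatorname{bd}A)\setminus P'$, so it has load $M_0$. By Lemma 3, we can raise the value to $N$ without decreasing any load. Thus $A'$ is anchored, contradicting minimality. This proves (20).

Since all $\mu_a\ge1$, (20) implies that $K$ is connected. To obtain (19), apply (20) with $P$ equal to $S$ together with its neighbors in $K$, and $Q=A\setminus S$. This separation has order at most $e_K(S)$. ∎

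### E. PROOF OF PROPOSITION 9

Take $K$ and $\mu$ from Lemma 23. The graph $K$ is thin because $H$ is. It remains to turn the routing into trees.

First partition $A$ into groups that are connected in $K$ and have $\mu$-weight between $M_0$ and $5M_0$. To do this, root a spanning tree of $K$. Repeatedly remove a minimal subtree that consists of a vertex and all its remaining descendants and has weight at least $M_0$. Such a subtree has weight below $4M_0$, because its root has weight at most $M_0$ and at most three children. Since $N>M_0$, at least one subtree is removed. Any remainder has weight below $M_0$ and is joined to an adjacent group.

Identify each group with one sink, and give every vertex outside $A$ demand one and arcs to its neighbors. The routing gives a flow in which each vertex handles at most $5M_0$ units. By Lemma 4, every vertex outside $A$ can choose one edge so that each group collects at most $5M_0(1+\ln N)$ outside vertices.

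The chosen edges form disjoint trees $T_a$ rooted at the vertices $a\in A$. A group has at most $5M_0$ vertices of its own, because $\mu_a\ge1$. Hence, with $\nu_a=|V(T_a)|$, every group has $\nu$-weight at most

$$M_1=5M_0(2+\ln N).$$

Finally, let $S\subseteq A$ and $k=e_K(S)$. By (19), after replacing $S$ by its complement if necessary, we have $\mu(S)\le M_0k$. At most $k$ groups lie entirely in $S$. At most $k$ groups meet both $S$ and its complement, because each such group contains an edge of the cut. Therefore $\nu(S)\le2kM_1$.

Thus $K$ and the trees $T_a$ form a $2M_1$-skeleton. Since $m_0\le3/\Psi$, we have $2M_1=O(\Psi^{-1}\log^{5c_2+1}(2N))$. ∎

## REFERENCES

[1] G. Li, L. Luan, S. Qin, and J. Feng, "A neurodynamic approach to nonsmooth quaternion distributed convex optimization with inequality and affine equality constraints," *IEEE Access*, vol. 10, 2022, doi: 10.1109/ACCESS.2022.3180366.

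[2] Y. Liu, Y. Zheng, J. Lu, J. Cao, and L. Rutkowski, "Constrained quaternion-variable convex optimization: A quaternion-valued recurrent neural network approach," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 31, no. 3, 2020.

[3] Z. Xia, Y. Liu, J. Lu, J. Cao, and L. Rutkowski, "Penalty method for constrained distributed quaternion-variable optimization," *IEEE Trans. Cybern.*, vol. 51, no. 11, 2021.

[4] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Syst. Control Lett.*, vol. 53, 2004.

[5] S. Boyd, P. Diaconis, and L. Xiao, "Fastest mixing Markov chain on a graph," *SIAM Rev.*, vol. 46, no. 4, 2004.

[6] S. Roch, "Bounding fastest mixing," *Electron. Commun. Probab.*, vol. 10, 2005.

[7] S. Olesker-Taylor and L. Zanetti, "Geometric bounds on the fastest mixing Markov chain," arXiv:2111.05816.

[8] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941.

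[9] P. Diaconis, S. Holmes, and R. M. Neal, "Analysis of a nonreversible Markov chain sampler," *Ann. Appl. Probab.*, vol. 10, no. 3, 2000.

[10] F. Chen, L. Lovász, and I. Pak, "Lifting Markov chains to speed up mixing," in *Proc. STOC*, 1999.

[11] A. Olshevsky, "Linear time average consensus and distributed optimization on fixed graphs," *SIAM J. Control Optim.*, vol. 55, no. 6, 2017.

[12] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," in *Proc. NeurIPS*, 2018.

[13] H. Hao and P. Barooah, "Improving convergence rate of distributed consensus through asymmetric weights," arXiv:1203.2717.

[14] J.-G. Dong and L. Qiu, "Complex Laplacians and applications in multi-agent systems," arXiv:1406.1862.

[15] L. Böttcher and M. A. Porter, "Complex networks with complex weights," arXiv:2212.06257.

[16] J. Hansen, "Expansion in matrix-weighted graphs," arXiv:2009.12008.

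[17] J. Kogut and L. Susskind, "Hamiltonian formulation of Wilson's lattice gauge theories," *Phys. Rev. D*, vol. 11, 1975.

[18] B. A. Reed, "Tree width and tangles: A new connectivity measure and some applications," in *Surveys in Combinatorics*. Cambridge Univ. Press, 1997.

[19] D. J. Harvey and D. R. Wood, "Parameters tied to treewidth," *J. Graph Theory*, vol. 84, no. 4, 2017.

[20] C. Chekuri and J. Chuzhoy, "Degree-3 treewidth sparsifiers," in *Proc. SODA*, 2015, arXiv:1410.1016.

[21] J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta, "(Almost) tight bounds and existence theorems for single-commodity confluent flows," *J. ACM*, vol. 54, no. 4, 2007.

[22] D. D. Sleator and R. E. Tarjan, "A data structure for dynamic trees," *J. Comput. Syst. Sci.*, vol. 26, no. 3, 1983.

[23] D. Wei, "Diffusion and mixing in fluid flow via the resolvent estimate," *Sci. China Math.*, vol. 64, 2021.

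[24] H. Zhou, X. Zeng, and Y. Hong, "Adaptive exact penalty design for constrained distributed optimization," *IEEE Trans. Autom. Control*, vol. 64, no. 11, 2019.

[25] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, no. 1, 2009.

[26] N. Robertson and P. D. Seymour, "Graph minors. X. Obstructions to tree-decomposition," *J. Combin. Theory Ser. B*, vol. 52, 1991.

[27] T. Korhonen, "Grid induced minor theorem in graphs of small degree," *J. Combin. Theory Ser. B*, vol. 160, 2023.

[28] R. Diestel, K. Yu. Gorbunov, T. R. Jensen, and C. Thomassen, "Highly connected sets and the excluded grid theorem," *J. Combin. Theory Ser. B*, vol. 75, 1999.
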